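\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}
\newcommand{\Ch}{\widehat{\mathcal C}}
\newcommand{\Mh}{\widehat M}
\newcommand{\Fh}{\widehat F}
\newcommand{\qh}{\widehat q}
\newcommand{\bh}{\widehat b}
\newcommand{\FCP}{\mathrm{FCP}}

\title{Distribution-Free Inference for Full Ranking\\ from Rankings of Four Items}
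\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets for the rank of an item in a large population, when the calibration data are many separate rankings of $k$ items each. Existing conformal methods for this target rely on one long ranking, which locates every calibration item in the population. For bounded $k$, no item can be located. We show that nothing need be lost in the limit, and that the critical size is four. From rankings of four items we compute, in polynomial time, sets that are valid in finite samples under exchangeability alone. If the data are i.i.d.\ from a complete law, such as a Thurstone or Plackett--Luce model, our threshold converges to that of an oracle that knows every absolute rank. The reason is that rankings of four items determine a complete law among all laws. In contrast, rankings of three items determine no smooth law with informative features. Even in the two models above, they do not allow a valid method to reach the oracle.
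\end{abstract}

\section{Introduction}

An algorithm that ranks players, products or documents should come with a statement of how wrong its ranks can be. \citet{FHB} showed how to obtain one without a model. From the relative order of a calibration sample, they build prediction sets for the absolute ranks of new items. These sets are nearly as short as those of an oracle, provided that the calibration sample is large and completely sorted. They leave the case of partial rankings open.

Partial rankings are what one usually has. A match orders a few players, and an annotator orders a few products. Nobody compares the loser of one match with the winner of another. We therefore consider $N=kn+m$ items, of which $kn$ are grouped into $n$ blocks of size $k$. Only the order inside each block is observed, and we think of $k$ as fixed and $n$ as large. For each of the $m$ test items, we want a set $\Ch_i$ that contains its rank $R_i$ among all $N$ items:
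\begin{equation}\label{eq:cov}
\PP(R_i\in\Ch_i)\geq 1-\alpha .
\end{equation}
We also want to control, with high probability, the false coverage proportion
\[
\FCP=\frac1m\sum_{i>kn}\one\{R_i\notin\Ch_i\}.
\]

There is good reason to expect a permanent loss. The second of four items can be almost anywhere in the population, and collecting more blocks does not locate it. Its non-conformity score cannot be computed, even approximately. A parametric model would fill the gap, but the guarantee would then depend on the model. We ask whether a method can be valid for every distribution and still lose nothing at the usual ones.

\textbf{Contributions.} The answer is yes for $k\geq4$ and no for $k\leq3$.
\begin{itemize}
\item Rankings of four items determine the joint law of the features and the absolute rank whenever this law is complete. Nothing is assumed about the competing laws (Theorem~\ref{thm:four}).
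\item We turn the proof into an algorithm. Its sets satisfy \eqref{eq:cov} and control the FCP for all exchangeable data. At every complete law they reach the oracle, without knowledge of the model (Theorems~\ref{thm:valid} and~\ref{thm:eff}).
\item For every smooth law with informative features, we construct a different law that has exactly the same ranked triples. This prevents any valid method from reaching the oracle with $k\leq3$ (Theorem~\ref{thm:three}).
\end{itemize}
Both directions apply to the Thurstone and Plackett--Luce models (Corollary~\ref{cor:models}). They also identify the fixed patterns of comparisons that are sufficient (Corollary~\ref{cor:graph}).

\section{Background}

\subsection{Conformal prediction for full ranking}

Split conformal prediction keeps the outcomes whose score is below a quantile of the calibration scores \citep{VGS}. In ranking, these scores involve unobserved absolute ranks. \citet{FHB} treat a single block of large size $k$. They enclose the absolute ranks of its items in an envelope, and replace each score by its maximum over the envelope. \citet{Liao} use the negative hypergeometric law of the absolute ranks instead, and obtain shorter sets. In both methods the uncertainty on a typical calibration rank is of order $N/\sqrt k$ when $N\gg k$. For bounded $k$, this is a fixed fraction of the whole range.

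We keep the idea of proxy scores. Our envelope, however, surrounds the joint distribution of features and ranks, and says nothing about individual items.

\subsection{Completeness}

Throughout, features take values in $\cX=[0,1]^p$. A \emph{rank law} is the law $P$ of a pair $(X,V)\in\cX\times[0,1]$ with $V$ uniform. The variable $V$ is the normalized rank of an item in an infinite population. We call $P$ \emph{complete} if, for every continuous $H:[0,1]\to\R$,
\[
\E[H(V)\mid X]=0\ \text{ a.s.}\quad\Longrightarrow\quad H=0 .
\]
This is a weak form of the standard condition of nonparametric instrumental regression \citep{NP}. It does not ask that $X$ predict $V$ well: it holds under Gaussian noise of any variance (Section~\ref{sec:ex}). Conditions of this kind generally cannot be tested \citep{CSS}, so it matters that our coverage guarantee does not use one.

\subsection{Related work in ranking}

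Two other recent works give distribution-free sets for ranks. \citet{LeeRen} derive rank intervals from confidently inferred orders between unobserved outcomes. \citet{TianLu} calibrate on winner--loser pairs alone. Their sets are guaranteed to be compatible with the next comparison, which is a different target from \eqref{eq:cov}.

Inside a model, triples are often enough. \citet{Yellott} showed that Luce's axiom on pairs and triples forces Gumbel noise among location families. \citet{CDFM} showed that triples, unlike pairs, identify the correlated probit model. The probabilities of ranked $k$-tuples are iterated integrals of distribution functions, that is, entries of a path signature, and \citet{PSS} recover paths from their third signature within a given finite dictionary. Distribution-free inference needs more, because all competing laws must be excluded.

This distinction is made for finite mixtures by \citet{VS}, whose result is the closest to Theorem~\ref{thm:four}. They show that three conditionally i.i.d.\ views identify a mixture of linearly independent components among mixtures of no larger order. Four views determine it among all finite mixtures, and three do not. In our problem the mixture is continuous, and a block of four items supplies only three views of the rank of the fourth. We succeed with three because the law of this rank is known.

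Two ideas in our proofs are borrowed. Forcing an identity by writing an integrated square in terms of pattern probabilities is the method of finite forcibility \citep{KP,GGKK}. There it is applied to particular permutons, such as the uniform one. Combining kernels so as to minimize their spread around a point is the method of \citet{BG}. In our case the kernels are unknown, and the spread itself has to be certified from data.

\section{Calibration from small rankings}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. The norm of $L^2[0,1]$ is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $t$ also stands for the identity function. The space $\cX$ carries the sup distance. A function on $\cX\times[0,1]$ is called $1$-Lipschitz if it is so in each argument.

\subsection{Setting}

Item $i\in[N]$ has an observed feature $X_i\in\cX$, an unobserved value $Y_i\in\R$, and the rank $R_i=\sum_{j=1}^N\one\{Y_j\leq Y_i\}$. The first $kn$ items form $n$ blocks of $k$ consecutive items, and we observe the order of the values inside each block. Validity requires only the following assumption.

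\begin{assumption}\label{ass:exch}
The pairs $(X_i,Y_i)_{i\in[N]}$ are exchangeable, and the $Y_i$ are almost surely distinct.
\end{assumption}

The length of the sets is studied under a stronger one.

\begin{assumption}\label{ass:iid}
The pairs $(X_i,Y_i)$ are i.i.d., and $Y_i$ has a continuous distribution function $F_Y$.
\end{assumption}

In that case the variables $V_i=F_Y(Y_i)$ are almost surely in the same order as the $Y_i$, and only the rank law $P$ of $(X_i,V_i)$ matters. The \emph{$k$-block law} of $P$ is the joint law of $X_1,\dots,X_k$ and of the order of $V_1,\dots,V_k$.

The ranking algorithm enters through a bounded score $s:\cX\times[0,1]\to\R$. A calibration method returns a threshold $\qh$ and the sets
\begin{equation}\label{eq:sets}
\Ch_i=\{r\in[N]: s(X_i,r/N)\leq \qh\,\}.
\end{equation}
The basic example takes $X$ to be the predicted normalized rank and $s(x,v)=|v-x|$. The sets are then intervals of half-width $N\qh$.

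For $u\in[0,1)$, let $q^*(u)$ be the $\lceil(1-u)N\rceil$-th smallest of the true scores $s(X_i,R_i/N)$, $i\in[N]$. Put $q^*(u)=\infty$ for $u<0$. Thus $q^*(\alpha)$ is the threshold of an \emph{oracle} that knows the whole ranking. Suppose that Assumption~\ref{ass:iid} holds, $s$ is Lipschitz, and $s(X,V)$ has a unique $(1-\alpha)$-quantile $q_\alpha$. Then $q^*(u)\to q_\alpha$ in probability as $N\to\infty$ and $u\to\alpha$, because $\max_i|R_i/N-V_i|\to0$.

\subsection{Methodology and main results}\label{sec:main}

We begin with the information contained in blocks of size four.

\begin{theorem}\label{thm:four}
Let $P$ be a complete rank law and $Q$ an arbitrary rank law. If they have the same $4$-block law, then $Q=P$.
\end{theorem}

The idea is to use the fourth item of a block as a pivot. For $j=1,2,3$, set $Z_j=X_j$ if $Y_j<Y_4$, and $Z_j=\star$ otherwise. A \emph{weight} is a bounded measurable function $a$ on $\cX\cup\{\star\}$. For a rank law $Q$, define
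\[
g_a(t)=g^Q_a(t)=a(\star)(1-t)+\E_Q\big[a(X)\one\{V\leq t\}\big].
\]
Given $V_4=t$, the $Z_j$ are i.i.d.\ and $a(Z_j)$ has mean $g_a(t)$. Hence
\begin{equation}\label{eq:M}
M_Q(a,b,c):=\E_Q\big[a(Z_1)b(Z_2)c(Z_3)\big]=\int_0^1 g_ag_bg_c\,dt .
\end{equation}
Two of the functions $g_a$ are known. The constant weight $\one$ gives $g_\one=1$. The weight $\bt$, equal to $1$ on $\cX$ and $0$ at $\star$, gives $g_\bt=t$. It follows that
\begin{equation}\label{eq:square}
\|g_b-t^2\|^2=M_Q(b,b,\one)-2M_Q(b,\bt,\bt)+\tfrac15 ,
\end{equation}
so the data can certify that $g_b$ is close to $t^2$. With such a $b$, the quantity $M_Q(a,a,b-2v\bt+v^2\one)$ is close to $\int(t-v)^2g_a^2$. The data can therefore also certify that $g_a^2$ is concentrated near $v$. Multiplying a block by $a(Z_1)a(Z_2)$ then has the effect of placing its pivot at the \emph{known} absolute rank $v$, and $Z_3$ shows which features lie below $v$. Completeness ensures that good weights exist, but the certificates hold without it.

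We now pass to finite samples. Fix a partition $B_1,\dots,B_d$ of $\cX$. Let $P_N$ be the law of $(X_I,(R_I-\xi)/N)$ given the items, where $I$ and $\xi$ are independent and uniform on $[N]$ and $(0,1)$. This is a rank law. Put $F_j(v)=P_N(B_j\times[0,v])$. An \emph{envelope} consists of statistics $\Fh_j(v)\in\R$ and $\omega(v)\in[0,\infty]$ such that
\begin{equation}\label{eq:env}
\PP\Big(\forall v\in(0,1]:\ \sum_{j=1}^d|\Fh_j(v)-F_j(v)|\leq\omega(v)\Big)\geq1-\delta .
\end{equation}
We set $\Fh_j(0)=0$. Section~\ref{sec:env} constructs an envelope from blocks of size four.

For $L\in[n]$, cut $\cX\times(0,1]$ into the boxes $B_j\times(\frac{l-1}L,\frac lL]$. The \emph{proxy score} $S^L_{jl}$ is the supremum of $s$ over the enlarged box $B_j\times\big([\frac{l-1}L,\frac lL+\frac1N]\cap[0,1]\big)$. Let $\Delta_L$ be the largest oscillation of $s$ on an enlarged box, and let $\omega_L=\sum_{l=1}^L\omega(l/L)$. With $\inf\emptyset=\infty$, our threshold is
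\begin{equation}\label{eq:qhat}
\qh=\inf\Big\{q:\ \exists L\in[n],\ \sum_{(j,l):\,S^L_{jl}\leq q}\Big(\Fh_j\big(\tfrac lL\big)-\Fh_j\big(\tfrac{l-1}L\big)\Big)-\omega_L\geq1-\alpha+\delta\Big\}.
\end{equation}

\begin{theorem}\label{thm:valid}
Let $0<\delta<\alpha<1$, and suppose that Assumption~\ref{ass:exch} and \eqref{eq:env} hold. The score may depend on the multiset of features. With probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
q^*(\alpha-\delta)\ \leq\ \qh\ \leq\ \min_{L\in[n]}\big\{q^*(\alpha-\delta-2\omega_L)+\Delta_L\big\}.
\end{equation}
Moreover, every test item satisfies \eqref{eq:cov}, and for all $\beta\in(0,1)$,
\[
\PP\Big(\FCP\leq\alpha+\sqrt{\log(1/\beta)/(2m)}\Big)\geq1-\beta-\delta .
\]
\end{theorem}

The quantities $\omega_L$ and $\Delta_L$ are observed, so the user can read off a bound on the distance to the oracle. The next result shows that this distance vanishes at every complete law.

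We call $\Lambda:(0,1)\to[1,\infty)$ a \emph{cost function} for $P$ if the following holds. For every $\kappa$ and every $1$-Lipschitz $h:[0,1]\to[-1,1]$, some weight $a$, bounded by $\Lambda(\kappa)$ and $\Lambda(\kappa)$-Lipschitz on $\cX$, satisfies $\|g_a^P-h\|\leq\kappa$. Every complete law has a cost function (Lemma~\ref{lem:dense}). The algorithm does not need to know it.

\begin{theorem}\label{thm:eff}
Let $k=4$, let Assumption~\ref{ass:iid} hold with $P$ complete, and let $s$ be $1$-Lipschitz. Use the envelope of Section~\ref{sec:env} with $\delta=1/n$ and the partition into $D^p$ equal cubes, where $D=\lfloor n^{1/(8p)}\rfloor$. There are integers $L_n\to\infty$, depending only on $P$, such that for $n$ large and all $m$, with probability at least $1-2/n$,
\[
q^*(\alpha)\ \leq\ \qh\ \leq\ q^*(\alpha-2/L_n)+3/L_n .
\]
In particular, $\qh\to q_\alpha$ in probability whenever this quantile is unique. If $P$ has a cost function that is polynomial in $1/\kappa$, then $L_n$ grows at least as a positive power of $n$.
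\end{theorem}

Larger blocks can be reduced to their first four items. Smaller blocks behave differently. We call $P$ \emph{smooth} if $V$ given $X=x$ has a density $f(v|x)>0$, with $f$ and $\partial_vf$ continuous in $(x,v)\in\cX\times(0,1)$.

\begin{theorem}\label{thm:three}
Let $P$ be a smooth rank law.
\begin{enumerate}
\item[(i)] If $X$ and $V$ are not independent, there is a rank law $Q\neq P$ with the same $3$-block law.
\item[(ii)] Let $X$ be uniform on $[0,1]$, $s(x,v)=|v-x|$ and $\alpha\in(0,1)$. Suppose that $q_\alpha\neq1/2$ and $\partial_vf(q_\alpha|0)\neq0$. Then there is $\gamma>0$ with the following property. For $k\leq3$, every method $\qh$ whose sets \eqref{eq:sets} satisfy \eqref{eq:cov} under all rank laws obeys, under $P$,
\[
\liminf_{N\to\infty}\ \PP(\qh>q_\alpha+\gamma)\geq\gamma .
\]
If instead $m\to\infty$, and the method ensures $\limsup\PP(\FCP>\alpha+\eta)\leq\beta$ for all $\eta>0$ and all rank laws, then this lower limit is at least $1-\beta$.
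\end{enumerate}
\end{theorem}

This is a statement about each given $P$, and not about a worst case. It applies even to a method designed for $P$, as long as that method remains valid elsewhere.

\subsection{Alternative designs}\label{sec:alt}

The statements of this subsection are proved in Appendix~\ref{app:alt}.

\textbf{Comparison graphs.} Fix a finite graph $G$. Suppose that a block places i.i.d.\ items on its vertices, and reveals their features and the comparisons along its edges.

\begin{corollary}\label{cor:graph}
Let $P$ be complete and smooth. The law of such a block determines $P$ among all rank laws if and only if $G$ has a connected component with at least four vertices.
\end{corollary}

Three comparisons per block are thus enough if they form a star or a path, and not if they form a triangle.

\textbf{Triples under a trusted model.} The fourth item is needed to exclude laws outside the model. If completeness is assumed of the competitor too, three items suffice.

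\begin{proposition}\label{prop:trust}
Let $P$ be complete, and let $Q$ satisfy the completeness implication for all $H\in L^2[0,1]$. If they have the same $3$-block law, then $Q=P$.
\end{proposition}

\textbf{Larger blocks.} Some condition on $P$ is unavoidable in Theorem~\ref{thm:four}. For every $k$, there are two different rank laws with the same $k$-block law.

\section{Envelope for the law of the ranks}\label{sec:env}

It remains to construct an envelope when $k=4$. In this section weights are constant on the cells. We identify them with vectors $a=(a_0,\dots,a_d)$, where $a_0=a(\star)$.

\subsection{Moment bound}

Let $\Mh(a,b,c)$ be the average of $a(Z_1)b(Z_2)c(Z_3)$ over the $n$ blocks, and put
\[
\varepsilon=\sqrt{\frac{32\,(3d+3+\log(1/\delta))}{n}}+\frac3n .
\]
We call a rank law $Q$ \emph{compatible} if, for all $a,b,c\in\R^{d+1}$,
\[
|\Mh(a,b,c)-M_Q(a,b,c)|\leq\varepsilon\,|a|_\infty|b|_\infty|c|_\infty .
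\]

\begin{proposition}\label{prop:conc}
Under Assumption~\ref{ass:exch}, $P_N$ is compatible with probability at least $1-\delta$. Under Assumption~\ref{ass:iid}, the same holds for $P$.
\end{proposition}

\subsection{Computation of the envelope}

The two steps below are penalized versions of the two certificates of Section~\ref{sec:main}. Let $p_j$ be the proportion of the $N$ features that lie in $B_j$, and let $e_j$ be the $j$-th basis vector.

\textbf{Step 1: a surrogate for $t^2$.} Let $\bh$ minimize
\[
J(b)=\Mh(b,b,\one)-2\Mh(b,\bt,\bt)+\tfrac15+\varepsilon(3|b|^2+1).
\]
Put $\rho=J(\bh)^{1/2}$, and define the penalty
\[
\Gamma(a)=\rho\Big(a_0^2+\sum_{j=1}^dp_ja_j^2\Big)+\varepsilon(1+|\bh|)\,|a|^2 .
\]

\textbf{Step 2: a pivot at rank $v$.} Let $\widehat a_v$ minimize
\[
K_v(a)=\Mh(a,a,\bh-2v\bt+v^2\one)+2\Gamma(a)\qquad\text{subject to}\quad\Mh(a,a,\one)=1,
\]
and put $\sigma_v=K_v(\widehat a_v)^{1/2}$. Return
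\[
\Fh_j(v)=\Mh(\widehat a_v,\widehat a_v,e_j),\qquad \omega(v)=\sigma_v+3\sigma_v^2 .
\]
If $J$ is not strictly convex and nonnegative, or if $K_v$ is not positive definite, return $\Fh_j(v)=0$ and $\omega(v)=\infty$ instead.

Step 1 is a linear system and Step 2 is a generalized eigenvalue problem, both of size $d+1$. The threshold \eqref{eq:qhat} uses at most $n^2$ values of $v$. Given the proxy scores, it is therefore computed in time polynomial in $N$ and $d$.

\begin{proposition}\label{prop:env}
If $P_N$ is compatible, then $\sum_{j=1}^d|\Fh_j(v)-F_j(v)|\leq\omega(v)<\infty$ for all $v\in(0,1]$. Hence \eqref{eq:env} holds under Assumption~\ref{ass:exch}.
\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{Thurstone and Plackett--Luce models}

Let $Y=\theta(X)+\xi$, with $\xi$ independent of $X$. Gaussian noise gives the Thurstone model, and Gumbel noise gives the Plackett--Luce model.

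\begin{corollary}\label{cor:models}
Both models are complete as soon as the support of $\theta(X)$ has an accumulation point in $\R$. Suppose moreover that $X$ is uniform on $[0,1]$, that $\theta$ is continuous and strictly increasing, and that $s(x,v)=|v-x|$. Then, for every $\alpha\in(0,1)$ with at most one exception, the following are equivalent:
\begin{enumerate}
\item[(a)] some method satisfies \eqref{eq:cov} under all rank laws, and in this model $\qh\to q_\alpha$ in probability as $n\to\infty$;
\item[(b)] $k\geq4$.
\end{enumerate}
\end{corollary}

Here $X$ is the ideal predicted rank, so the failure for $k\leq3$ cannot be blamed on the ranking algorithm. The residual score of \citet{FHB}, divided by $N$, replaces $x$ by the empirical distribution function of the features at $x$. This changes $s$ by $o_P(1)$ uniformly, and the conclusion is the same.

\begin{remark}
Applied to the Plackett--Luce model, Theorem~\ref{thm:three} produces independent utilities that obey Luce's formula on all pairs and triples, and that are not a common increasing transformation of the original Gumbel utilities. The restriction to location families in \citet{Yellott} therefore cannot be dropped, even with a continuum of item strengths.
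\end{remark}

\subsection{Noise on the rank scale}

Let $X$ be uniform on $[0,1]$, and let $V$ be $X+\xi$ reflected into $[0,1]$ at the endpoints, where $\xi$ is an independent centered Laplace variable. This law is complete and has a cost function $\Lambda(\kappa)=O(\kappa^{-4})$ (Appendix~\ref{app:ex}). Blocks of four items thus reach the oracle at a polynomial rate.

\section{Conclusion}

A full ranking can be calibrated without sorting a long list. Rankings of four items give sets that are always valid and that match the oracle at every complete law, whereas rankings of three items fail in the most classical models.

Our results locate the threshold, but do not give sharp sample sizes. The exponent obtained in Theorem~\ref{thm:eff} is very small, and for Gaussian and Gumbel noise we prove convergence without an explicit rate. We have not tested the algorithm numerically. The gap $\gamma$ in Theorem~\ref{thm:three} comes from a local perturbation, and we do not know how large the true loss with triples can be. Finding the optimal rate as a function of $k\geq4$ is the natural next question.

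\begin{thebibliography}{99}\small
\bibitem[Backus and Gilbert(1968)]{BG} G.~Backus and F.~Gilbert. The resolving power of gross Earth data. \emph{Geophys. J. R. Astron. Soc.}, 16, 1968.
\bibitem[Canay et~al.(2013)]{CSS} I.~Canay, A.~Santos and A.~Shaikh. On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica}, 81, 2013.
\bibitem[Chen(1958)]{Chen} K.-T.~Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.}, 89, 1958.
\bibitem[Cherapanamjeri et~al.(2025)]{CDFM} Y.~Cherapanamjeri, C.~Daskalakis, G.~Farina and S.~Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839, 2025.
\bibitem[Fermanian et~al.(2025)]{FHB} J.-B.~Fermanian, P.~Humbert and G.~Blanchard. Transductive conformal inference for full ranking. \emph{NeurIPS}, 2025. arXiv:2501.11384.
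\bibitem[Glebov et~al.(2015)]{GGKK} R.~Glebov, A.~Grzesik, T.~Klimo\v{s}ov\'a and D.~Kr\'al'. Finitely forcible graphons and permutons. \emph{J. Combin. Theory Ser. B}, 110, 2015.
\bibitem[Hoeffding(1963)]{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Kr\'al' and Pikhurko(2013)]{KP} D.~Kr\'al' and O.~Pikhurko. Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Lee and Ren(2026)]{LeeRen} Y.~Lee and Z.~Ren. Conformal ordering: distribution-free predictive inference for orders and ranks. arXiv:2610.40340, 2026.
\bibitem[Liao et~al.(2026)]{Liao} W.~Liao, H.~Huang, C.~Jia, H.~Xi, H.~Zeng and H.~Wei. Distribution-informed efficient conformal prediction for full ranking. arXiv:2601.23128, 2026.
\bibitem[Manvel et~al.(1991)]{Manvel} B.~Manvel, A.~Meyerowitz, A.~Schwenk, K.~Smith and P.~Stockmeyer. Reconstruction of sequences. \emph{Discrete Math.}, 94, 1991.
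\bibitem[McDiarmid(1989)]{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[Newey and Powell(2003)]{NP} W.~Newey and J.~Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71, 2003.
\bibitem[Pfeffer et~al.(2019)]{PSS} M.~Pfeffer, A.~Seigal and B.~Sturmfels. Learning paths from signature tensors. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019.
\bibitem[Tian and Lu(2026)]{TianLu} X.~Tian and N.~Lu. Spectral conformal ranking for pairwise comparisons. arXiv:2612.50293.
\bibitem[Vandermeulen and Scott(2019)]{VS} R.~Vandermeulen and C.~Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Vovk et~al.(2005)]{VGS} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Yellott(1977)]{Yellott} J.~Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psychol.}, 15, 1977.
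\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}

\begin{lemma}\label{lem:dense}
If $P$ is complete, the functions $g^P_a$ with $a$ Lipschitz on $\cX$ are dense in $L^2[0,1]$, and $P$ has a cost function.
\end{lemma}

\begin{proof}
These functions form a linear space. Let $h$ be orthogonal to it, and put $H(v)=\int_v^1h$, which is continuous. For Lipschitz $a$ with $a(\star)=0$, Fubini's theorem gives $\E[a(X)H(V)]=\int hg_a^P=0$. Hence $\E[H(V)\mid X]=0$, so $H=0$ and $h=0$.

The $1$-Lipschitz functions bounded by $1$ form a compact subset of $L^2$. Take a finite $\kappa/2$-net of it, and approximate each element of the net within $\kappa/2$. Any $\Lambda(\kappa)\geq1$ that bounds these finitely many weights and their Lipschitz constants will do.
\end{proof}

The variables $Z_1,Z_2,Z_3$ are functions of an observed block, so $M_P=M_Q$. Let $\cG$ be the space of all $g_a^P$. By \eqref{eq:M} with $b=a$ and $c=\one$, we have $\|g_a^P\|=\|g_a^Q\|$. Hence $Ug_a^P=g_a^Q$ defines a linear isometry on $\cG$. By Lemma~\ref{lem:dense}, it extends to an isometry of $L^2$ into $L^2$, which need not be onto a priori. It satisfies $U1=1$ and $Ut=t$. Moreover,
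\begin{equation}\label{eq:tri}
\int Uf\,Ug\,Uh=\int fgh\qquad(f,g\in\cG,\ h\in L^2).
\end{equation}
For $h\in\cG$ this is \eqref{eq:M}. It extends to $h\in L^2$ by continuity, because $f,g,Uf,Ug$ are bounded.

Taking $f=g=t$ and $h=t^2$ gives $\int t^2\,U(t^2)=1/5$. Since $\|U(t^2)\|^2=\|t^2\|^2=1/5$, we obtain $U(t^2)=t^2$. For $f\in\cG$, two more uses of \eqref{eq:tri} now give
\[
\|t\,Uf-U(tf)\|^2=\int Uf\,Uf\,U(t^2)-2\int Ut\,Uf\,U(tf)+\|tf\|^2=(1-2+1)\|tf\|^2=0 .
\]
By density, $U$ commutes with multiplication by $t$ on all of $L^2$. As $U1=1$, it fixes every polynomial, so it is the identity. Therefore $\E_P[a(X)\one\{V\leq v\}]=\E_Q[a(X)\one\{V\leq v\}]$ for all $a$ and, by continuity, all $v$. Thus $P=Q$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

We work on the event in \eqref{eq:env}. Fix $L$ and a set $E$ of boxes, and put $x_{jl}=\Fh_j(l/L)-F_j(l/L)$, so that $x_{j0}=0$. The estimated mass of $E$ minus its $P_N$-mass is
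\[
\sum_{(j,l)\in E}(x_{jl}-x_{j,l-1})=\sum_{l=1}^L\sum_{j=1}^d\big(\one\{(j,l)\in E\}-\one\{(j,l+1)\in E\}\big)x_{jl},
\]
which is at most $\omega_L$ in absolute value. Next, if $(X_I,(R_I-\xi)/N)$ lies in the box $(j,l)$, then $(X_I,R_I/N)$ lies in the enlarged box. Hence
\begin{equation}\label{eq:proxy}
s(X_I,R_I/N)\leq S^L_{jl}\leq s(X_I,R_I/N)+\Delta_L .
\end{equation}

Suppose that $q$ and $L$ satisfy the condition in \eqref{eq:qhat}. The boxes with $S^L_{jl}\leq q$ then have $P_N$-mass at least $1-\alpha+\delta$. By \eqref{eq:proxy}, at least this proportion of the true scores is at most $q$. This proves $\qh\geq q^*(\alpha-\delta)$.

Conversely, fix $L$ such that $q=q^*(\alpha-\delta-2\omega_L)+\Delta_L$ is finite. By \eqref{eq:proxy}, the boxes with $S^L_{jl}\leq q$ have $P_N$-mass at least $1-\alpha+\delta+2\omega_L$. The condition in \eqref{eq:qhat} holds, so $\qh\leq q$. This proves \eqref{eq:oracle}.

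Finally, condition on the multiset of the pairs $(X_i,R_i)$. This fixes $s$ and $q^*(\alpha-\delta)$, and the pairs appear in uniformly random order. Call a pair bad if its true score exceeds $q^*(\alpha-\delta)$. The proportion of bad pairs is at most $\alpha-\delta$, and on the event in \eqref{eq:env} only bad pairs can be miscovered. A given test item is therefore miscovered with probability at most $(\alpha-\delta)+\delta$. The test items are a sample without replacement, so their proportion of bad pairs exceeds $\alpha+x$ with probability at most $e^{-2mx^2}$ \citep[Section~6]{Hoeffding}. The bound on the FCP follows. \qed

\subsection{Proof of Proposition~\ref{prop:conc}}

By trilinearity and symmetry under a change of sign, it suffices to bound $\Mh-M_Q$ from above at the $2^{3d+3}$ triples of sign vectors. Fix one, and condition on the multiset of the pairs $(X_i,R_i)$, which fixes $P_N$.

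Four independent draws from $P_N$ use distinct items with probability at least $1-6/N$. On that event, their features and order have the law of a block. Hence the conditional mean of $\Mh$ is within $12/N\leq3/n$ of $M_{P_N}$.

Exchanging two items alters at most two blocks, and so changes $\Mh$ by at most $4/n$. Reveal the $4n$ calibration items one at a time. Two possible values of the next item can be coupled by one exchange. Each increment of the Doob martingale thus lies, given the past, in an interval of length $4/n$. The Azuma--Hoeffding inequality \citep{McD} bounds the probability of an upward deviation $x$ by
\[
\exp\big(-2x^2/(4n\cdot16/n^2)\big)=\exp(-nx^2/32).
\]
A union bound proves the first claim. Under Assumption~\ref{ass:iid}, $\Mh$ is an average of $n$ i.i.d.\ variables in $[-1,1]$ with mean $M_P$. Hoeffding's bound $\exp(-nx^2/2)$ proves the second. \qed

\subsection{Proof of Proposition~\ref{prop:env}}

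Let $Q$ be any compatible law. Replacing $M_Q$ by $\Mh$ in \eqref{eq:square} causes an error of at most $\varepsilon(|b|^2+2|b|)\leq\varepsilon(2|b|^2+1)$. Hence
\begin{equation}\label{eq:J}
\|g^Q_b-t^2\|^2+\varepsilon|b|^2\ \leq\ J(b)\ \leq\ \|g^Q_b-t^2\|^2+\varepsilon(5|b|^2+2).
\end{equation}
So the quadratic function $J$ is strictly convex and nonnegative, and
\begin{equation}\label{eq:rho}
\|g^Q_{\bh}-t^2\|\leq\rho,\qquad\varepsilon|\bh|^2\leq\rho^2 .
\end{equation}
The weight $\bh-2v\bt+v^2\one$ has sup norm at most $1+|\bh|$, and its function is $(t-v)^2+(g^Q_{\bh}-t^2)$. Therefore
\begin{equation}\label{eq:spread}
\Big|\Mh(a,a,\bh-2v\bt+v^2\one)-\int(t-v)^2(g^Q_a)^2\Big|\leq\rho\,\sup_t g^Q_a(t)^2+\varepsilon(1+|\bh|)|a|_\infty^2 .
\end{equation}

Now take $Q=P_N$. Since $g_a(t)=(1-t)a_0+\sum_jF_j(t)a_j$ is a convex combination and $F_j(t)\leq p_j$, we have $g_a(t)^2\leq a_0^2+\sum_jp_ja_j^2$. The right side of \eqref{eq:spread} is thus at most $\Gamma(a)$, and
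\[
K_v(a)\geq\int(t-v)^2g_a^2+\Gamma(a)\geq\int(t-v)^2g_a^2+\varepsilon|a|^2 .
\]
So $K_v$ is positive definite. The constraint set is closed and contains $\one$, so a minimizer $a=\widehat a_v$ exists. It satisfies
\[
\int(t-v)^2g_a^2\leq\sigma_v^2,\qquad\varepsilon|a|^2\leq\sigma_v^2,\qquad\int g_a^2\leq1+\varepsilon|a|^2\leq1+\sigma_v^2 .
\]
Let $c_0=0$, and let $c_j$ be the sign of $\Fh_j(v)-F_j(v)$. The function $g_c$ is bounded by $1$ and is $1$-Lipschitz, because the $F_j$ are nondecreasing and sum to $t$. Using the constraint, compatibility and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{j=1}^d|\Fh_j(v)-F_j(v)|&=\Mh\big(a,a,c-g_c(v)\one\big)\leq\int|t-v|\,g_a^2+2\varepsilon|a|^2\\
&\leq\sigma_v\sqrt{1+\sigma_v^2}+2\sigma_v^2\leq\omega(v).\tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:eff}}

We have $D\leq d=D^p\leq n^{1/8}$, so $d^3\varepsilon=O(n^{-1/16})$. Take $n$ large enough that $d^3\varepsilon\leq1$. We work on the event that both $P$ and $P_N$ are compatible, which has probability at least $1-2/n$. Here $g_a$ means $g_a^P$, and we use \eqref{eq:J}--\eqref{eq:spread} with $Q=P$.

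Let $\Lambda$ be a cost function. For an integer $L\geq1$, put
\[
\eta=\frac1{10L^2},\quad A_1=\Lambda(\eta^3/2),\quad\kappa=\frac{\eta^5}{120A_1^2},\quad A_2=\Lambda(\kappa),\quad D_L=\frac{570A_1^2A_2}{\eta^5}.
\]
We show that $D\geq D_L$ implies $\omega_L\leq1/(2L)$. Note that replacing an $A$-Lipschitz weight by its values at the centers of the cubes changes its function by at most $A/D$.

\emph{Step 1.} Apply the definition of $\Lambda$ to $t^2/2$. This gives $b\in\R^{d+1}$ with $|b|_\infty\leq2A_2$ and $\|g_b-t^2\|\leq2\kappa+2A_2/D$. Then $\varepsilon(5|b|^2+2)\leq42\,d\varepsilon A_2^2\leq42A_2^2/D^2$, and \eqref{eq:J} yields $\rho\leq2\kappa+9A_2/D$. By \eqref{eq:rho}, $d\varepsilon|\bh|\leq d\sqrt\varepsilon\,\rho\leq\rho$. Also $d\varepsilon\leq1/D$. Hence
\[
\zeta:=A_1^2\big(\rho+d\varepsilon(1+|\bh|)\big)\leq A_1^2\big(4\kappa+19A_2/D\big)\leq\eta^5/15 .
\]

\emph{Step 2.} Fix $v\in(0,1]$, and let $h(t)=\max(\eta-|t-v|,0)$. Then $\|h\|^2\geq\eta^3/3$, so $5\zeta\leq\eta^2\|h\|^2$. There is $a\in\R^{d+1}$ with $|a|_\infty\leq A_1$ and
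\[
\|g_a-h\|\leq\eta^3/2+A_1/D\leq\eta^3\leq\eta\|h\| .
\]
Thus $\|(t-v)g_a\|\leq2\eta\|h\|$ and $\|g_a\|\geq(1-\eta)\|h\|$. For this $a$, the right side of \eqref{eq:spread} is at most $\zeta$, and $\Gamma(a)\leq2\zeta$. It follows that
\[
K_v(a)\leq4\eta^2\|h\|^2+5\zeta\leq5\eta^2\|h\|^2,\qquad\Mh(a,a,\one)\geq(1-\eta)^2\|h\|^2-\zeta\geq0.8\,\|h\|^2 .
\]
Rescaling $a$ to meet the constraint gives $\sigma_v\leq2.5\eta$. Hence $\omega(v)\leq5\eta$ and $\omega_L\leq5L\eta=1/(2L)$.

\emph{Conclusion.} Let $L_n$ be the largest $L$ with $D_L\leq D$. Since $L\leq D_L<\infty$ for every $L$, we have $L_n\to\infty$ and $L_n\leq D\leq n$. Then $\delta+2\omega_{L_n}\leq2/L_n$ and $\Delta_{L_n}\leq1/D+1/L_n+1/N\leq3/L_n$. The inequality \eqref{eq:oracle} holds whenever $P_N$ is compatible, and it gives the result. If $\Lambda$ is polynomial in $1/\kappa$, then $D_L$ is bounded by a polynomial in $L$, so $L_n$ is at least a positive power of $n$ for $n$ large. \qed

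\subsection{Proof of Theorem~\ref{thm:three}}

For Lipschitz functions on $[-1,1]$, put $T(f,g,h)=\int_{-1}^1fg\,dh$ and $\|f\|_{\rm Lip}=\sup|f|+\operatorname{ess\,sup}|f'|$. The proof rests on a nontrivial symmetry of $T$.

\begin{lemma}\label{lem:U}
There is a linear operator $U$ on the Lipschitz functions on $[-1,1]$, bounded for $\|\cdot\|_{\rm Lip}$, such that:
\begin{enumerate}
\item[(a)] $U$ fixes affine functions, and $Uf(\pm1)=f(\pm1)$ for all $f$;
\item[(b)] $T(Uf,Ug,Uh)=T(f,g,h)$ for all $f,g,h$;
\item[(c)] $U(t^2)\neq t^2$.
\end{enumerate}
\end{lemma}

Running along a path forward, backward and forward again does not change its iterated integrals \citep{Chen}. We cannot do this to the coordinate $t$, which has to increase. We do it to the part orthogonal to the affine functions, and add further copies to repair the integrals that involve $t$.

\begin{proof}
\emph{Construction.} Let $\tau=1/100$. On $[-1,1]$, put $\lambda=\min(1,1-t)$ and $\mu=\min(1,1+t)$. At each point one of them equals $1$, so
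\begin{equation}\label{eq:lm}
\mu-\lambda=t,\qquad\lambda\mu=1-|t|,\qquad\lambda^j+\mu^j-(\lambda\mu)^j=1\quad(j\geq1).
\end{equation}
Define also
\[
u=\lambda\sqrt{\frac{1-5\tau-(1+\tau)\mu^2/2}{12\tau}},\qquad w=\mu\sqrt{\frac{1-\tau-(1+\tau)\lambda^2/2}{12\tau}} .
\]
The radicands are bounded away from zero, so $u$ and $w$ are Lipschitz.

A \emph{branch} $(\phi,c)$ consists of an affine map $\phi:[-1,1]\to[-1,1]$ of slope $o\tau$, where $o=\pm1$, and a Lipschitz amplitude $c$. We use the following nineteen branches.
\begin{itemize}
\item Three main branches: $\big(-1+\tau(1+t),\ \lambda\big)$, $\big(-\tau t,\ \lambda\mu\big)$ and $\big(1-\tau(1-t),\ \mu\big)$.
\item Five left pairs. A left pair with center $x$ and amplitude $a$ consists of the two branches $\big(x\pm\tau(1+t),\ a\big)$. The centers are $-0.1,\ 0.1,\ 0.2,\ 0.3,\ 0.4$, with amplitudes $-\lambda,\ -\lambda,\ u,\ -2u,\ u$.
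\item Three right pairs. A right pair consists of the two branches $\big(x\pm\tau(1-t),\ a\big)$. The centers are $-0.4,\ -0.3,\ -0.2$, with amplitudes $w,\ -2w,\ w$.
\end{itemize}
The ranges of the $\phi_i$ are disjoint, except that the two branches of a pair meet at its center. Define
\[
Wf(\phi_i(t))=c_i(t)f(t),\qquad Wf=0\ \text{ outside the ranges}.
\]
The two definitions agree at each center. Since $\lambda(1)=\mu(-1)=0$, the function $Wf$ vanishes at every other endpoint of a range inside $(-1,1)$. Hence $Wf$ is continuous, $W$ is bounded for $\|\cdot\|_{\rm Lip}$, and $Wf(\pm1)=f(\pm1)$.

\emph{Six identities.} We claim that, for all $t$,
\begin{equation}\label{eq:six}
\begin{gathered}
\sum_io_ic_i^2=1,\qquad\sum_io_ic_i^3=1,\qquad\sum_ic_i=2t-1,\qquad\sum_i\phi_ic_i=t,\\
\tau\sum_ic_i^2=1,\qquad\sum_io_i\phi_ic_i^2=t .
\end{gathered}
\end{equation}
The first two follow from \eqref{eq:lm}, because a pair contributes zero. The contributions to the other four are:
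\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\sum c$&$\sum\phi c$&$\sum c^2$&$\sum o\phi c^2$\\
\midrule
main branches&$3-2|t|$&$t$&$1+2\lambda^2\mu^2$&$(1-\tau)(\mu^2-\lambda^2)+\tau t(1+2\lambda^2\mu^2)$\\
left pair&$2a$&$2xa$&$2a^2$&$2\tau a^2(t+1)$\\
right pair&$2a$&$2xa$&$2a^2$&$2\tau a^2(t-1)$\\
\bottomrule
\end{tabular}
\end{center}
Amplitudes in the ratio $1:-2:1$ at equally spaced centers add nothing to the first two columns. The pairs at $\pm0.1$ add $-4\lambda$ and $0$ to them. This gives the third and fourth identities. Let $A$ and $B$ be the sums of $2\tau a^2$ over the left pairs and over the right pairs. Then
\[
A=(1-\tau)\lambda^2-\tfrac{1+\tau}2\lambda^2\mu^2,\qquad B=(1-\tau)\mu^2-\tfrac{1+\tau}2\lambda^2\mu^2 .
\]
Using $\lambda^2+\mu^2=1+\lambda^2\mu^2$, we get $\tau\sum c_i^2=\tau(1+2\lambda^2\mu^2)+A+B=1$. Finally,
\[
\sum o_i\phi_ic_i^2=t\,\tau\sum c_i^2+(1-\tau)(\mu^2-\lambda^2)+A-B=t .
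\]

\emph{Integrals preserved by $W$.} Change variables on each branch and use \eqref{eq:six}. For all Lipschitz $f,g,h$,
\begin{align*}
\int Wf\,Wg&=\int\Big(\tau\sum c_i^2\Big)fg=\int fg,\\
\int Wf\,d(Wg)&=\int\Big(\sum o_ic_i^2\Big)f\,dg+\tfrac12\int fg\,\Big(\sum o_ic_i^2\Big)'=\int f\,dg,\\
\int Wf\,Wg\,d(Wh)&=\int\Big(\sum o_ic_i^3\Big)fg\,dh+\tfrac13\int fgh\,\Big(\sum o_ic_i^3\Big)'=\int fg\,dh,\\
\int t\,Wf\,d(Wg)&=\int\Big(\sum o_i\phi_ic_i^2\Big)f\,dg+\tfrac12\int fg\sum o_i\phi_i\,(c_i^2)'=\int tf\,dg .
\end{align*}
In the last line we used $\sum o_i\phi_i(c_i^2)'=\big(\sum o_i\phi_ic_i^2\big)'-\tau\sum c_i^2=0$. In the same way, $\int Wf=\tau\int(2t-1)f$ and $\int t\,Wf=\tau\int tf$. Hence $W$ maps into itself the space $E$ of Lipschitz functions orthogonal to $1$ and $t$.

\emph{Definition of $U$.} Let $\Pi$ be the orthogonal projection of $L^2[-1,1]$ onto the affine functions, and put $Uf=\Pi f+W(f-\Pi f)$. This operator is bounded and satisfies (a). Outside the ranges of the branches, $U(t^2)$ equals $1/3$, which gives (c).

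For (b), trilinearity lets us take each argument either affine or in $E$, and $T$ is symmetric in its first two arguments. Let $f,g,h\in E$, and let $\ell_1,\ell_2$ be affine. The case of three affine functions is trivial. The term $T(f,\ell_1,\ell_2)$ vanishes on $E$. Integration by parts gives $T(\ell_1,\ell_2,f)=[\ell_1\ell_2f]_{-1}^1$ on $E$, because $(\ell_1\ell_2)'$ is affine, and $W$ preserves boundary values. The remaining terms are $T(f,g,\ell_1)$, $T(\ell_1,f,g)$ and $T(f,g,h)$. They are preserved by the four displayed formulas.
\end{proof}

\textbf{The competing law.} Let $F(v|x)$ be the conditional distribution function of $V$ under $P$. Fix $v^*\in(0,1)$ and $t_0\in(-1,1)$, and put $\chi(x)=\partial_vf(v^*|x)$. For small $h>0$, let $v_0=v^*-ht_0$ and $G_x(t)=F(v_0+ht|x)$ for $t\in[-1,1]$. Since $\cX$ is compact, Taylor's formula gives
\begin{equation}\label{eq:taylor}
G_x=\ell_x+\tfrac12h^2\chi(x)\,t^2+r_x,\qquad\sup_x\|r_x\|_{\rm Lip}=o(h^2),
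\end{equation}
where $\ell_x$ is affine with slope $hf(v_0|x)$. Define
\[
\widetilde F(v_0+ht|x)=UG_x(t)\quad(|t|\leq1),\qquad\widetilde F(v|x)=F(v|x)\quad(|v-v_0|>h).
\]
By (a), $\widetilde F(\cdot|x)$ is continuous. By \eqref{eq:taylor}, $(UG_x)'\geq hf(v_0|x)-O(h^2)>0$ uniformly in $x$, for $h$ small. So $\widetilde F(\cdot|x)$ is a distribution function. Let $Q$ have these conditional distributions and the same law of $X$ as $P$. The function $\E\,G_X(t)=v_0+ht$ is affine, so $\E\,UG_X=U\,\E\,G_X=\E\,G_X$ by Fubini's theorem. Hence $Q$ is a rank law.

Given the features $x_1,x_2,x_3$, the probability under $P$ that $V_1<V_2<V_3$ is
\[
\int_0^1F(v|x_1)\big(1-F(v|x_3)\big)\,dF(v|x_2).
\]
The part of this integral over $[v_0-h,v_0+h]$ is $T(G_{x_1},1-G_{x_3},G_{x_2})$. By (a) and (b), it is unchanged when $F$ is replaced by $\widetilde F$. The rest is unchanged too. Thus $P$ and $Q$ have the same $3$-block law.

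Put $z=U(t^2)-t^2\neq0$. By \eqref{eq:taylor}, uniformly in $x$ and $|t|\leq1$,
\begin{equation}\label{eq:diff}
(\widetilde F-F)(v_0+ht|x)=\tfrac12h^2\chi(x)z(t)+o(h^2).
\end{equation}

\textbf{Proof of (i).} If $\partial_vf(v|X)=0$ almost surely for every rational $v\in(0,1)$, then by continuity $f(\cdot|X)$ is almost surely constant, and $V$ is independent of $X$. So we can choose $v^*$ such that $\chi(X)\neq0$ with positive probability. Then \eqref{eq:diff} shows that $Q\neq P$ for $h$ small.

\textbf{Proof of (ii).} Under $P$, the distribution function of $|V-X|$ is continuous and strictly increasing on $[0,1]$. So $q=q_\alpha$ is unique and lies in $(0,1)$. Take $v^*=q$. Then
\[
Q(|V-X|\leq q)-(1-\alpha)=\int_0^1(\widetilde F-F)(x+q|x)\,dx-\int_0^1(\widetilde F-F)(x-q|x)\,dx .
\]
Applying (b) to $(t^2,1,t)$ and $(t^2,t,t)$ gives $\int z=\int tz=0$. If $q>1/2$, the second integral is zero for $h$ small. If $q<1/2$, it equals $\frac12h^3\chi(2q)\int z+o(h^3)=o(h^3)$ by \eqref{eq:diff}. In the first integral, substitute $x=h(t-t_0)$ with $t\in[t_0,1]$. It equals
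\[
\tfrac12h^3\chi(0)\,\Omega(t_0)+o(h^3),\qquad\text{where }\ \Omega(t_0)=\int_{t_0}^1z .
\]
The continuous function $\Omega$ is not zero, and $\int\Omega=\int(1+t)z=0$. So it takes both signs in $(-1,1)$. Choose $t_0$ with $\chi(0)\Omega(t_0)<0$, and then $h$ small. This gives $Q(|V-X|\leq q)<1-\alpha$. By right-continuity, there is $\gamma>0$ such that
\[
Q(|V-X|\leq q+2\gamma)\leq1-\alpha-\gamma .
\]

For $k\leq3$, the observations have the same law under $P$ and $Q$. So does $\qh$, even if it is randomized. Under $Q$, we have $\max_i|R_i/N-V_i|\leq\gamma$ with probability tending to one. On that event, if $\qh\leq q+\gamma$, an item can be covered only when $|V_i-X_i|\leq q+2\gamma$. Validity under $Q$ therefore gives
\[
1-\alpha\leq\PP(\qh>q+\gamma)+(1-\alpha-\gamma)+o(1),
\]
which is the first claim. If $m\to\infty$, the same observation and the law of large numbers give $\PP(\qh\leq q+\gamma)\leq\PP(\FCP>\alpha+\gamma/2)+o(1)\leq\beta+o(1)$ under $Q$. This is the second claim. \qed

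\section{Alternative designs}\label{app:alt}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
A component with at least four vertices contains a tree on four vertices, which is a star or a path. A star reveals $Z_1,Z_2,Z_3$, and the proof of Theorem~\ref{thm:four} uses nothing else. A path $1,2,3,4$ reveals whether $V_1<V_2<V_3<V_4$. By symmetry, the law of the features on this event determines the $4$-block law, so Theorem~\ref{thm:four} applies.

Conversely, suppose that all components have at most three vertices. They are independent, so the law of the block is a function of the $3$-block law. Completeness rules out independence of $X$ and $V$, so Theorem~\ref{thm:three}(i) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trust}]
The $3$-block law determines $g_b(1)$, $\int g_ag_b$ and $\int g_a\,dg_b=\E[b(X)g_a(V)]-b(\star)\int g_a$. As in Appendix~\ref{app:four}, we obtain an isometry $U$ with $Ug_a^P=g_a^Q$. It satisfies $Ug(1)=g(1)$ and $\int Uh\,d(Ug)=\int h\,dg$ for $g\in\cG$ and $h\in L^2$. Suppose that $U(t^j)=t^j$, which is true for $j=0$. Then
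\[
\int U(t^{j+1})\,d(Ug)=\int t^{j+1}dg=g(1)-(j+1)\int t^jg=\int t^{j+1}\,d(Ug).
\]
Taking weights with $a(\star)=0$, we see that $H=U(t^{j+1})-t^{j+1}$ satisfies $\E_Q[H(V)\mid X]=0$. So $H=0$. By induction $U$ fixes all polynomials, and $Q=P$.
\end{proof}

\textbf{Larger blocks.} We use the counting argument known for the reconstruction of words from their subwords \citep[see][]{Manvel}. For $w\in\{0,1\}^\ell$, let $X=w_{\lceil\ell V\rceil}$. This gives $2^\ell$ different rank laws. The $k$-block law is determined by the law of the $k$ features listed in increasing order of $V$. That law consists of $2^k$ probabilities, each a multiple of $\ell^{-k}$. There are at most $(\ell^k+1)^{2^k}$ possibilities, which is less than $2^\ell$ for $\ell$ large.

\section{Details on the examples}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
After an affine change of $Y$, the noise is standard. Let $H$ be continuous with $\E[H(V)\mid X]=0$, and put $\Phi(\vartheta)=\E\,H(F_Y(\vartheta+\xi))$. In the Gaussian and Gumbel cases respectively,
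\[
\Phi(\vartheta)=\frac{e^{-\vartheta^2/2}}{\sqrt{2\pi}}\int_\R H(F_Y(y))e^{-y^2/2}e^{\vartheta y}\,dy,\qquad
\Phi(\vartheta)=e^\vartheta\int_0^\infty H(F_Y(-\log y))\exp(-e^\vartheta y)\,dy .
\]
Thus $\Phi$ is real analytic. It vanishes on the support of $\theta(X)$, which has an accumulation point, so $\Phi=0$. Uniqueness of Laplace transforms gives $H\circ F_Y=0$, and so $H=0$.

Under the further conditions, let $\psi$ be the density of the noise and $y=F_Y^{-1}(v)$. Then
\[
f(v|x)=\psi(y-\theta(x))\Big/\int_0^1\psi(y-\theta(x'))\,dx' ,
\]
so $P$ is smooth. In both cases $(\log\psi)'$ is strictly decreasing. Hence $\psi(y-\theta(x'))/\psi(y-\theta(0))$ has a positive derivative in $y$ for every $x'>0$, and $\partial_vf(v|0)<0$ for all $v$. Exactly one level $\alpha$ has $q_\alpha=1/2$. For all other levels, Theorem~\ref{thm:three}(ii) shows that (a) implies (b). The converse follows from Theorem~\ref{thm:valid}, Proposition~\ref{prop:env} and Theorem~\ref{thm:eff}.
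\end{proof}

\textbf{Noise on the rank scale.} Let $\varsigma$ be the scale of the Laplace noise, and put $\nu_j=(1+\pi^2\varsigma^2j^2)^{-1}$. Reflection at $0$ or $1$ preserves $\cos(\pi j\,\cdot)$, so $\E[\cos(\pi jV)\mid X]=\nu_j\cos(\pi jX)$. Testing against cosines shows that $V$ is uniform and that $\E[\cos(\pi jX)\mid V]=\nu_j\cos(\pi jV)$. Since no $\nu_j$ vanishes, the law is complete.

Let $h$ be $1$-Lipschitz and bounded by $1$. Expand $h'=\sum_{j\geq0}\beta_j\cos(\pi jt)$ in $L^2$, with $|\beta_j|\leq2$. For $J=\lceil1/\kappa\rceil$, take
\[
a(\star)=h(0),\qquad a(x)=h(0)+\sum_{j=0}^J\nu_j^{-1}\beta_j\cos(\pi jx).
\]
Then $h-g_a=\sum_{j>J}\beta_j\sin(\pi jt)/(\pi j)$, whose norm is at most $\|h'\|/(\pi J)\leq\kappa$. The sup norm and the Lipschitz constant of $a$ are $O(J^4)$, which proves the claim.

\end{document}
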